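# Kalman Accuracy in Constant Time: A Delayed Filter for Linear SLAM with Provably Near-Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Montemerlo et al. [18] used a convergence theorem for FastSLAM 2.0 to argue that simultaneous localization and mapping (SLAM) does not require the full covariance matrix. This paper determines, up to logarithmic factors, how much memory is required to map $N$ landmarks as accurately as the Kalman filter. We consider linear Gaussian SLAM with known data association and noise covariances bounded above and below. The route is arbitrary but fixed in advance.

We give a randomized filter that performs a constant number of operations at every step and stores $\tilde O(N/\varepsilon)$ numbers. With high probability, its map covariance is at most $1+\varepsilon$ times the one the Kalman filter had $\tilde O(N/\varepsilon)$ steps earlier. Conversely, for $\varepsilon$ between $1/N$ and a small constant, every algorithm of this accuracy needs $\Omega(N/\varepsilon)$ bits, whatever its running time and delay.

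## 1 Introduction

A robot that maps an unknown environment measures landmarks from uncertain poses, so its landmark errors are correlated. The Kalman filter records all these correlations. For linear problems it is optimal and it converges [7], but its memory and update time are quadratic in the number of landmarks $N$.

FastSLAM 2.0 with one particle [18] lies at the other extreme. It records no correlations and updates in constant time. Its convergence theorem, however, concerns only the expected value of the error. The theorem gives no rate and no comparison with the Kalman filter. It leaves open what accuracy constant time permits, and how many correlations must be kept to reach it. Frese [9] later listed near-minimal uncertainty, linear storage and cheap updates as the requirements for an ideal SLAM algorithm.

One line of work meets parts of this goal through submaps [16], sparse information matrices [21; 17] or hierarchical decompositions [10]. To our knowledge, none of these methods has both constant update time and a guarantee of near-Kalman covariance on every route. Running a batch optimizer in the background [13] keeps the foreground fast. If the optimizer uses all the data, though, its memory and delay grow linearly with the length of the run.

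A second line of work concerns electrical networks, whose effective resistances are the variances of linear SLAM with isotropic noise [2]. Resistances can be maintained approximately in sublinear time [8; 5], and under edge insertions in subpolynomial amortized time [11]. These data structures answer without delay, but their update time is not constant.

This paper proves matching bounds. A filter with constant worst-case update time can come within a factor $1+\varepsilon$ of the Kalman covariance in every direction, with memory and delay $\tilde O(N/\varepsilon)$. Here $\tilde O$ hides powers of the logarithm of $N$, the elapsed time, $1/\varepsilon$ and the inverse failure probability. The update time depends on none of these quantities. No algorithm can improve the memory by more than such logarithmic factors. Thus about $1/\varepsilon$ numbers per landmark are both necessary and sufficient, and quadratic memory becomes necessary only as $\varepsilon$ approaches $1/N$.

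The filter draws on several known ideas:

- conditioning on a short stretch of the past [24];
- sampling by effective resistance [20; 12];
- merging summaries of equal size [3];
- approximating a Hessian while keeping the gradient exact [19].

Its linear-time stage is related to fast sparsification of dense graphs [14], uniform pilot sampling [6] and resistance clustering [1]. Our lower bound is closest to lower bounds for graph sketches [4]. Those do not apply directly, since an accurate filter is not obliged to represent its information matrix.

## 2 Simultaneous Localization and Mapping

The map $\theta$ consists of unknown landmarks $\theta_1,\dots,\theta_N\in\mathbb R^d$ and a known anchor $\theta_0=0$. As in [18], the poses $s_t$, controls $u_t$ and measurements $z_t$ obey

$$s_t=s_{t-1}+u_t+\zeta_t,\qquad z_t=\theta_{n_t}-s_t+\nu_t. \tag{1}$$

Measurements start at $t=0$, and the label $n_t\in\{0,\dots,N\}$ is observed. The noises $\zeta_t\sim\mathcal N(0,P_t)$ and $\nu_t\sim\mathcal N(0,R_t)$ are independent. Their covariances are known at time $t$ and have eigenvalues in $[1,\kappa]$. They need not be isotropic or constant.

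We call the sequence $(n_t,P_t,R_t)$ the *route*. It is arbitrary and is revealed one step at a time, but it does not depend on the noise or on the algorithm's random choices.

Arithmetic on reals, rounding, memory access and drawing a uniform random number each count as one operation. Constants may depend on $d$ and $\kappa$.

## 3 The Kalman Filter

Consecutive measurements give a *link*

$$v_t=z_t-z_{t-1}+u_t=\theta_{n_t}-\theta_{n_{t-1}}+\xi_t,\qquad \xi_t=\nu_t-\nu_{t-1}-\zeta_t. \tag{2}$$

We view each link as an edge between two landmarks. Stacking the first $t$ links gives $v=B\theta+\xi$, where $B^TB$ is a graph Laplacian acting on each of the $d$ coordinates. The covariance $C$ of $\xi$ is block tridiagonal, and

$$I\preceq C\preceq KI,\qquad K=5\kappa. \tag{3}$$

Our benchmark is the Kalman filter with no prior information on the map or on $s_0$. Once the anchor has been seen, its information matrix, covariance and mean for the landmarks seen so far are

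$$\Omega_t=B^TC^{-1}B,\qquad \Sigma_t=\Omega_t^{-1},\qquad \mu_t=\Sigma_tB^TC^{-1}v. \tag{4}$$

In (4) the anchor is held at zero. Inside our algorithm it is an ordinary vertex, and the map is translated at the end.

If the map were known, the best pose estimate would be

$$f_t(\theta)=\theta_{n_t}-z_t+R_t\,[C^{-1}(v-B\theta)]_t . \tag{5}$$

Its error $E[\nu_t\mid\xi]-\nu_t$ is independent of $\xi$. Let $\Pi_t$ be the covariance of this error, and let $G_t$ be the linear part of $f_t$. The Kalman filter reports the pose $f_t(\mu_t)$, with error covariance $\Pi_t+G_t\Sigma_tG_t^T$.

We use two published tools. Consider a weighted graph on the landmarks with $M$ edges, Laplacian $L$ and effective resistances $\mathcal R$, and let $\lambda\ge\ln(M+N)$. Each of the following can be computed in $(M+N)\lambda^{O(1)}$ operations, with failure probability at most $e^{-\lambda}$.

- **A solver** ([15], followed by Richardson iteration). This is a symmetric linear operator $Z$, which can be applied in the same time, with $(1-e^{-\lambda})L^+\preceq Z\preceq(1+e^{-\lambda})L^+$.
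- **An embedding** [20]. These are points $\phi(n)\in\mathbb R^q$, $q=O(\lambda)$, with $\frac12\mathcal R(n,n')\le|\phi(n)-\phi(n')|^2\le2\mathcal R(n,n')$ whenever $n$ and $n'$ are connected.

## 4 The Delayed Filter

The filter collects links in batches. While one batch arrives, it reduces the previous batch to a small summary, merges that with older summaries, and solves for a new map. It discards most of the information matrix, but every measurement enters the information vector.

Fix an accuracy $\varepsilon$ and a failure probability $\delta$, both in $(0,\frac12]$. All work on batch $j$ uses the parameters

$$\lambda=\lambda_j=\Big\lceil C_0\ln\frac{2Nj}{\varepsilon\delta}\Big\rceil,\qquad \beta=\frac{\sqrt\varepsilon}{\lambda^2},\qquad \Lambda=\lambda^p,\qquad m=\Big\lceil\frac{N\lambda^{6p+12}}{\varepsilon}\Big\rceil . \tag{6}$$

The integer $p$ is an absolute constant, fixed in the appendix, and $C_0$ is a sufficiently large constant.

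### 4.1 Splitting The Likelihood

Links are grouped into *blocks* of length $\ell=\lambda_1$. Batch $j$ consists of $m$ blocks and ends at time $t_j$.

*Window* $k$ is the union of blocks $k-1$ and $k$, and belongs to the batch of block $k$. Window 1 is block 1 alone. From here on, $B_k,v_k,\xi_k,C_k$ denote restrictions to window $k$. Let $C_k^-$ be the noise covariance of block $k-1$, and set

$$Q_k=C_k^{-1}-\begin{pmatrix}(C_k^-)^{-1}&0\\0&0\end{pmatrix},\qquad Q_1=C_1^{-1}. \tag{7}$$

This is the quadratic form of the conditional density of block $k$ given block $k-1$. Hence $0\preceq Q_k\preceq I$. Multiplication by $Q_k$ takes two block tridiagonal solves, or $O(\ell)$ operations.

### 4.2 Summaries

For weights $w_k\ge0$ on a set $\mathcal I$ of windows, put

$$L_w=\sum_{k\in\mathcal I} w_kB_k^TB_k,\qquad H_w=\sum_{k\in\mathcal I} w_kB_k^TQ_kB_k. \tag{8}$$

A *summary* of $\mathcal I$ stores the windows of positive weight, their weights, and two vectors $g$ and $h$. The *exact summary* has $w=1$, $g=\sum B_k^Tv_k$ and $h=\sum B_k^TQ_kv_k$. Summaries of disjoint sets are combined by addition.

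The pair $(H_w,h)$ determines the final map. The pair $(L_w,g)$ supplies a rough map, the *pilot*. To compute it, sum the links along a spanning forest of the stored edges to get a map $\theta^\circ$. Then, with a solver $Z$ for $L_w$, set

$$\tilde\theta=\theta^\circ+Z(g-L_w\theta^\circ). \tag{9}$$

To *thin* a summary with positive integers $r_k$, independently set $w'_k=r_kw_k$ with probability $1/r_k$, and $w_k'=0$ otherwise. The vectors are then corrected so that both gradients at the pilot are unchanged:

$$g'=g+(L_{w'}-L_w)\tilde\theta,\qquad h'=h+(H_{w'}-H_w)\tilde\theta. \tag{10}$$

### 4.3 Compressing A Summary

Compute the pilot and an embedding $\phi$ for $L_w$. For each stored window, let

$$\tau_k=4\sum_{(n,n')\text{ in window }k}|\phi(n)-\phi(n')|^2,\qquad r_k=\max\Big(1,\Big\lfloor\frac{\beta^2}{\lambda^2w_k\tau_k}\Big\rfloor\Big). \tag{11}$$

Windows with $\tau_k=0$ have $B_k=0$ and are dropped. Thin the others and apply (10).

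### 4.4 Absorbing A Batch

Compression costs a power of $\lambda$ per link, which is too much for a raw batch. We first shrink the batch by a factor of order $\Lambda$, at constant cost per link.

1. Sample each window with probability $1/\Lambda$. Compute an embedding of the sampled edges, with unit weights.
2. Let $\rho=\beta^2/(2\lambda^3\Lambda^2)$. Lay a randomly shifted grid of side $\sqrt{\rho/(2q)}$ over $\mathbb R^q$. Two landmarks share a *cluster* if they are connected in the sample and lie in the same cell. A window is *exposed* if one of its edges joins two clusters. Try $2\lambda$ shifts, and keep the one that exposes the fewest sampled windows.
3. Scan the whole batch. Draw fresh weights $w'$ by thinning $w=1$, with $r_k=1$ for exposed windows and $r_k=\Lambda$ for all others.
4. Compute a pilot from the surviving windows alone, using (9) with the weights $w'$ and the vector $\sum w'_kB_k^Tv_k$.
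5. Apply (10) to the exact summary, in one more scan. Compress the result.

### 4.5 Map Management

The new summary joins the old ones. While two summaries cover the same number of batches, they are added and compressed.

To compute the map, form the sum $(w,g,h)$ of all summaries and a solver $Z$ for its $L_w$. Starting from $\theta^\circ$, perform $\lceil15K\lambda\rceil$ iterations of

$$x\leftarrow x+\tfrac13Z(h-H_wx). \tag{12}$$

Translating the result so that the anchor is at zero gives $\hat\theta$.

All work on batch $j$ is spread evenly over the first half of batch $j+1$. The map is published at time $t_{j+1}$ by switching a pointer, so any landmark can be read in constant time. If a computation exceeds its time or space budget, the filter stops updating the map. This is included in the failure probability.

### 4.6 Estimating The Pose

The pose estimate $\hat s_t$ is (5), evaluated at the published map. It uses only the links received since that map was computed, half a batch before its publication. Forward elimination on the tridiagonal system updates the required last entry in constant time. At most two such recursions run at once.

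## 5 Convergence

Our first theorem compares the delayed filter with the Kalman filter. At time $t$, let $t'$ denote the time of the last link included in the published map. All proofs are in the appendix.

**Theorem 1.** *In the model of Section 2, the delayed filter performs $O(1)$ operations at every step, with a constant that depends only on $d$ and $\kappa$. Its memory at time $t$ and its delay $t-t'$ are at most*

$$\Delta_t=O\Big(\frac N\varepsilon\log^{O(1)}\frac{Nt}{\varepsilon\delta}\Big).$$

*For every route, with probability at least $1-\delta$ over the filter's random choices, the following statements hold at all times $t$ at which a map containing the anchor has been published. Expectations are over the noise.*

*(a) The map is unbiased, and on the landmarks seen by time $t'$,*

$$\operatorname{Cov}(\hat\theta-\mu_{t'})\preceq\varepsilon\,\Sigma_{t'},\qquad \operatorname{Cov}(\hat\theta-\theta)\preceq(1+\varepsilon)\,\Sigma_{t'}.$$

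*(b) If no landmark is seen for the first time in $(t',t]$, the current pose estimate is unbiased, and*

$$\operatorname{Cov}(\hat s_t-s_t)\preceq(1+\varepsilon)\,(\Pi_t+G_t\Sigma_{t'}G_t^T).$$

These are matrix inequalities, so they cover precisely known relative positions as well as poorly known absolute ones. On any route, the delay affects a given measure of error at only a limited number of steps.

**Corollary.** *Assume the event of Theorem 1, and suppose that all landmarks, including the anchor, have been seen by time $t_*$. Fix a positive semidefinite matrix $A$ and a horizon $T$. At all but $\tilde O(N/\varepsilon^2)$ times $t\in[t_*,T]$,*

$$E\big[(\hat\theta-\theta)^TA(\hat\theta-\theta)\big]\le(1+\varepsilon)^2\operatorname{tr}(A\Sigma_t).$$

*If all landmarks, including the anchor, are seen infinitely often, then $\hat\theta$ converges to $\theta$ in mean square.*

The right-hand side here refers to the Kalman filter with no delay. The last statement makes the same assumption on sightings as the theorem in [18].

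## 6 Memory Requirements

The lower bound holds already for $d=1$, $P_t=R_t=1$, $u_t=0$ and $s_0=0$, with landmarks drawn independently from $\mathcal N(0,N)$.

An *$S$-bit algorithm* carries at most $S$ bits from one step to the next. It may use unlimited computation, a clock and a free random string. After a route of length $T$, it may wait for any fixed number of steps, during which only the anchor is seen, before it outputs a map. We call it *$\varepsilon$-efficient* if, for every such route, with probability at least $3/4$ over the random string,

$$E|\hat\theta-\theta|^2\le(1+\varepsilon)\operatorname{tr}\Sigma_T . \tag{13}$$

The error is summed over the landmarks seen and averaged over the map and the noise. The algorithm need not be linear or unbiased, and it need not report a covariance.

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $1/N\le\varepsilon\le\varepsilon_0$.*

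*(a) For some $T=O((N/\varepsilon)\log(1/\varepsilon))$, every $\varepsilon$-efficient $S$-bit algorithm has $S\ge cN/\varepsilon$.*

*(b) For every $T\le N^{O(1)}$, there is an $\varepsilon$-efficient algorithm with $S=(N/\varepsilon)\log^{O(1)}N$.*

The idea behind (a) is as follows. Suppose each landmark has been linked to about $k$ others. A filter that forgets which ones will weight later measurements slightly incorrectly, and its variance will rise by a fraction of order $1/k$. Remembering them takes on the order of $k$ bits per landmark.

## 7 Discussion

For linear SLAM, these results quantify the role of the covariance matrix. Coming within a factor $1+\varepsilon$ of the Kalman filter takes $\tilde\Theta(N/\varepsilon)$ memory. This scale runs from the linear memory of single-particle FastSLAM to the quadratic memory of the Kalman filter. Constant update time is attainable along all of it, with a delay of the same order as the memory.

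The analysis assumes linear models, known data association, bounded noise covariances and a route that does not react to the noise. The pose guarantee does not cover the period between the first sighting of a landmark and its entry into the map. The logarithmic factors are large, and we have not implemented the filter. We do not know whether the delay can be removed while the update time stays constant.

## Appendix

### A. Accuracy and cost of the filter

Put $\alpha_0=\sqrt\varepsilon/C_0$. From (6) we have $t_j\le jm\ell$ and $\lambda_{j+1}\le2\lambda_j$. By taking $C_0$ large, we can therefore make $(1-1/K)^{\lambda_j}$ and $e^{-\lambda_j}$ smaller than any fixed power of $\varepsilon\delta/(C_0Nt_{j+1})$, for all $j$. We use this without further comment.

We first show that the windows lose almost no information.

**Lemma 1.** *At the end of a batch, let $W$ be the sum of all $Q_k$ so far, each placed in the coordinates of its window. Then $\|W-C^{-1}\|\le\alpha_0$.*

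**Proof.** Let $Y=I-C/K$, so that $\|Y\|\le1-1/K$. For any time interval $J$, the principal submatrices satisfy

$$C_J^{-1}=K^{-1}\sum_{i\ge0}(Y_J)^i. \tag{14}$$

Since $Y$ is block tridiagonal, an entry of $(Y_J)^i$ is a sum over paths of $i$ moves inside $J$, each move of size at most one.

By (7), $W$ is the sum of $C_J^{-1}$ over pairs of adjacent blocks, minus its sum over all single blocks except the first and last. A path that meets at most two blocks is thus counted exactly once. Every path with $i\le\ell$ is of this kind, so the expansions of $W$ and $C^{-1}$ agree up to order $\ell$.

At a higher order $i$, the difference consists of four block diagonal matrices: one each for even windows, odd windows, single blocks and the whole interval. Each has norm at most $K^{-1}(1-1/K)^i$. Summing over $i>\ell$ gives at most $4(1-1/K)^\ell\le\alpha_0$. *qed.*

For a set $\mathcal I$ of windows, write $L_{\mathcal I}$ and $H_{\mathcal I}$ for (8) with unit weights, and let $\|x\|_{\mathcal I}^2=x^TL_{\mathcal I}x$. Let $\omega=(\xi_k)_{k\in\mathcal I}$. A noise term that lies in two windows appears twice in $\omega$. We treat the copies as separate variables, so that disjoint sets of windows involve disjoint variables.

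A summary is *$\alpha$-accurate* if, for all $\theta$ and $\omega$,

$$g=L_w\theta+\sum_{k\in\mathcal I}B_k^T\xi_k+F_g\,\omega,\qquad h=H_w\theta+\sum_{k\in\mathcal I}B_k^TQ_k\xi_k+F_h\,\omega, \tag{15}$$

where $w,F_g,F_h$ depend only on the route and the random choices, and for all $x,y$,

$$\begin{aligned}|x^T(L_w-L_{\mathcal I})y|,\ \ |x^T(H_w-H_{\mathcal I})y|&\le\alpha\|x\|_{\mathcal I}\|y\|_{\mathcal I},\\ |F_g^Tx|,\ \ |F_h^Tx|&\le\alpha\|x\|_{\mathcal I}.\end{aligned} \tag{16}$$

The exact summary is $0$-accurate. The sum of $\alpha$-accurate summaries of disjoint sets is $\alpha$-accurate. For the first line of (16) this follows from Cauchy–Schwarz, and for the second line the squares add.

**Lemma 2.** *Suppose $\frac12L_{\mathcal I}\preceq L_w\preceq\frac32L_{\mathcal I}$. Let $g=L_w\theta+F\omega$, where $|F^Tx|\le\frac32\gamma\|x\|_{\mathcal I}$ for all $x$, and $\gamma\ge1$. Then the pilot (9) satisfies $\|\tilde\theta-\theta\|_{\mathcal I}\le5\gamma|\omega|$.*

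**Proof.** The graphs of $L_w$ and $L_{\mathcal I}$ have the same components. Across any edge of $\mathcal I$, the difference of $\theta^\circ-\theta$ is therefore a signed sum of at most $N$ distinct noise terms along the forest. There are at most $2t_j$ edges, so

$$\|\theta^\circ-\theta\|_{\mathcal I}\le\sqrt{2Nt_j}\,|\omega|. \tag{17}$$

Now

$$\tilde\theta-\theta=(I-ZL_w)(\theta^\circ-\theta)+ZF\omega.$$

The first term has norm at most $\sqrt3\,e^{-\lambda}\sqrt{2Nt_j}\,|\omega|\le|\omega|$. The second has norm at most $2(1+e^{-\lambda})\cdot\frac32\gamma|\omega|\le4\gamma|\omega|$. *qed.*

**Lemma 3.** *Thin an $\alpha$-accurate summary, with $\alpha\le\frac12$. Let $b\le1$, and suppose that*

$$r_kw_kB_k^TB_k\preceq(b^2/\lambda^2)L_{\mathcal I}\quad\text{whenever } r_k>1. \tag{18}$$

*Then with probability at least $1-e^{-\lambda}$, for all $x,y$,*

$$|x^T(L_{w'}-L_w)y|,\ \ |x^T(H_{w'}-H_w)y|\le b\|x\|_{\mathcal I}\|y\|_{\mathcal I}. \tag{19}$$

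*Suppose also that the pilot is linear in the data and that $\|\tilde\theta-\theta\|_{\mathcal I}\le\Gamma|\omega|$ for all $\theta,\omega$, where $\Gamma\ge1$. On the event (19), the new summary is $(\alpha+b\Gamma)$-accurate. The pilot may depend on $w'$.*

**Proof.** Let $Y_k=L_{\mathcal I}^{+/2}B_k^TQ_kB_kL_{\mathcal I}^{+/2}$ and $X_k=(w_k'-w_k)Y_k$. Put $s=b^2/\lambda^2$. The $X_k$ are independent and centered, and $X_k=0$ when $r_k=1$. By (18) and $0\preceq Q_k\preceq I$,

$$\|X_k\|\le s,\qquad \sum_kE X_k^2\preceq s\sum_kw_kY_k\preceq2sI.$$

The matrix Bernstein inequality [22] gives

$$P\Big(\Big\|\sum_kX_k\Big\|>b\Big)\le2(N+1)d\,\exp\Big(-\frac{b^2}{4s+2sb/3}\Big)\le2(N+1)d\,e^{-\lambda^2/5}.$$

The same holds with $Q_k$ replaced by $I$. This proves (19).

By (10) and (15),

$$h'=H_{w'}\theta+\sum_{k\in\mathcal I} B_k^TQ_k\xi_k+F_h\omega+(H_{w'}-H_w)(\tilde\theta-\theta).$$

The inner product of the last term with any $x$ is at most $b\Gamma\|x\|_{\mathcal I}|\omega|$ in absolute value. That term is linear in $(\theta,\omega)$ and vanishes when $\omega=0$, so it is a linear function of $\omega$ alone. It can be absorbed into $F_h$ at a cost of $b\Gamma$ in (16). The same argument applies to $g'$. The first line of (16) follows from (19). *qed.*

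We need two standard facts about resistances. The Laplacian of a single edge $e$ is at most $\mathcal R(e)L$. Moreover, $\sum_ew_e\mathcal R(e)\le N$, by Foster's theorem.

**Lemma 4.** *Compress an $\alpha$-accurate summary, with $\alpha\le\frac12$. With probability $1-O(e^{-\lambda})$, the result is $(\alpha+5\beta)$-accurate and stores at most $32N\lambda^6/\varepsilon$ windows.*

**Proof.** Resistances in $L_{\mathcal I}$ are at most $\frac32$ times those in $L_w$. Hence $B_k^TB_k\preceq\tau_kL_{\mathcal I}$, and (11) gives (18) with $b=\beta$. By (15) and (16), Lemma 2 applies with $\gamma=1$. Lemma 3 then gives the accuracy.

Foster's theorem gives $\sum w_k\tau_k\le8N$. Since $1/r_k\le2\lambda^2w_k\tau_k/\beta^2$, the expected number of surviving windows is at most $16N\lambda^6/\varepsilon$. A Chernoff bound gives the claimed size. *qed.*

We now fix $p$. Consider the following computations on $s$ stored windows: an embedding, the trial of $2\lambda$ grids, a pilot, a compression, and the iteration (12). Each takes $(s+N)\lambda^{O(1)}$ operations, with an absolute exponent. Choose $p\ge1$ so that each takes $O((s+N)\lambda^p)$.

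**Lemma 5.** *With probability $1-O(e^{-\lambda})$, the procedure of Section 4.4 takes $O(m\ell)$ operations and returns a $10\beta$-accurate summary of the batch.*

**Proof.** Let $\mathcal I$ be the batch. The sampled graph is a subgraph of the graph of $L_{\mathcal I}$, and a grid cell has squared diameter $\rho/2$. Two landmarks in one cluster therefore have resistance at most $\rho$ in $L_{\mathcal I}$.

*Few windows are exposed.* A random shift separates the ends of a sampled edge with probability at most $\sqrt q\,|\phi(n)-\phi(n')|$ divided by the grid side. There are at most $2\ell m$ sampled edges. By Foster's theorem, their squared embedded lengths sum to at most $2N$. By Cauchy–Schwarz, the expected number of separated edges is at most

$$2q\sqrt{2\ell mN/\rho}\le4q\lambda^4\Lambda\sqrt{mN/\varepsilon}\le\frac{m}{8\Lambda^2},$$

where we used (6) and $q\le\lambda^2/32$. By Markov's inequality, the best of the $2\lambda$ shifts exposes at most $m/(4\Lambda^2)$ sampled windows, except with probability $4^{-\lambda}$.

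Now fix any partition of the landmarks that exposes more than $m/\Lambda$ windows of the whole batch. By a Chernoff bound, it exposes more than $m/(2\Lambda^2)$ sampled windows, except with probability $\exp(-m/(8\Lambda^2))$. There are at most $(N+1)^{N+1}$ partitions, and $m/\Lambda^2\ge N\lambda^{12}$. By a union bound, the chosen partition exposes at most $m/\Lambda$ windows of the batch, except with probability $O(e^{-\lambda})$.

*Accuracy.* For a window that is not exposed,

$$\Lambda B_k^TB_k\preceq2\ell\rho\Lambda L_{\mathcal I}\preceq\frac{\beta^2}{\Lambda\lambda^2}L_{\mathcal I}.$$

Thus (18) holds with $b=\beta/\sqrt\Lambda$, and we may assume (19). The vector in step 4 equals $L_{w'}\theta+F\omega$, where

$$|F^Tx|^2=\sum_k(w_k')^2|B_kx|^2\le\Lambda\,x^TL_{w'}x\le\tfrac32\Lambda\|x\|^2_{\mathcal I}.$$

Lemma 2 gives a pilot with $\Gamma=5\sqrt\Lambda$. By Lemma 3, the corrected summary is $5\beta$-accurate. Compression adds another $5\beta$.

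*Cost.* By Chernoff bounds, both samples contain $O(m/\Lambda)$ windows. The work on them is $O((m/\Lambda+N)\lambda^p)=O(m)$. The two scans take $O(m\ell)$ operations. *qed.*

**Proof of Theorem 1.** We treat resources, summaries, the map and the pose in turn.

*Resources.* After batch $j$ there are at most $1+\log_2j\le\lambda$ summaries, each with $O(N\lambda^6/\varepsilon)$ windows. The merges and the final solve take $O(N\lambda^{p+7}/\varepsilon)=O(m)$ operations. With Lemma 5, the work on batch $j$ is $O(m\ell)$.

Batch $j+1$ lasts at least $m\ell$ steps, so the work per step is constant. Memory and delay are at most a constant times the current batch length, which gives $\Delta_t$. The failure probabilities sum to $\sum_jO(\lambda_je^{-\lambda_j})\le\delta$. From now on, fix random choices for which no failure occurs.

*Summaries.* A summary of $2^i$ batches is created at a batch $j\ge2^i$. At that time $\beta\le\sqrt\varepsilon/(C_0(i+1)\ln2)^2$. By Lemmas 4 and 5 and induction on $i$, every summary is $\alpha$-accurate with

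$$\alpha\le\sum_{i\ge0}\frac{10\sqrt\varepsilon}{(C_0(i+1)\ln2)^2}\le\alpha_0 .$$

This also justifies the condition $\alpha\le\frac12$ in each use of Lemma 4. The sum of all summaries is $\alpha_0$-accurate as well.

*The map.* Let $\mathcal I$ contain all windows up to time $t'$, and write $L=L_{\mathcal I}$, $H=H_w$ and $\Omega=B^TC^{-1}B$. Each link lies in one or two windows. Therefore

$$B^TB\preceq L\preceq2B^TB,\qquad L/(2K)\preceq\Omega\preceq L,\qquad|\omega|\le\sqrt2\,|\xi|.$$

We also have $H_{\mathcal I}=B^TWB$ and $\sum B_k^TQ_k\xi_k=B^TW\xi$. Lemma 1, (15) and (16) now give

$$|x^T(H-\Omega)y|\le2\alpha_0\|x\|_{\mathcal I}\|y\|_{\mathcal I},\qquad h=H\theta+B^TC^{-1}\xi+F\xi,$$

with $|F^Tx|\le3\alpha_0\|x\|_{\mathcal I}$. In particular, $L/(4K)\preceq H\preceq2L$.

Work modulo the common kernel of these matrices. The eigenvalues of $ZH$ lie in $[1/(5K),3]$. Each iteration (12) thus contracts the distance to $H^+h$, in the $H$-norm, by a factor $1-1/(15K)$. By (17), the error $e$ left after the last iteration satisfies $\|e\|_{\mathcal I}\le\alpha_0|\xi|$. Subtracting (4) gives

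$$\hat\theta-\mu_{t'}=H^+(\Omega-H)\Omega^+B^TC^{-1}\xi+H^+F\xi+e,$$

and hence

$$\|\hat\theta-\mu_{t'}\|_{\mathcal I}\le O(K^2\alpha_0)\,|\xi|. \tag{20}$$

Now hold the anchor at zero. The difference $\hat\theta-\mu_{t'}$ is a linear function $Dv$ of the links. Taking $\xi=0$ in (20) shows that $DB=0$, so $\hat\theta$ is unbiased. For general $\xi$, (20) gives $\|\Omega^{1/2}D\|=O(K^2\alpha_0)$. For large $C_0$, it follows that

$$\operatorname{Cov}(\hat\theta-\mu_{t'})=DCD^T\preceq(\varepsilon/3)\,\Sigma_{t'}.$$

The cross-covariance of $Dv$ and $\mu_{t'}$ is $DCC^{-1}B\Sigma_{t'}=0$. This proves (a), with $\varepsilon/3$ in place of $\varepsilon$.

*The pose.* The error of $f_t(\theta)$ is independent of the links. So $f_t(\hat\theta)$ is unbiased, with error covariance at most $\Pi_t+(1+\varepsilon/3)G_t\Sigma_{t'}G_t^T$.

The estimate $\hat s_t$ replaces $C^{-1}$ by $C_J^{-1}$, where $J$ is an interval that ends at $t$ and is at least half a batch long. By (14), the last block rows of these matrices differ by at most $2(1-1/K)^{|J|}$ in norm.

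In a connected graph with the anchor at zero, $|x_n|^2\le N|Bx|^2$ for each landmark $n$. Together with (3), this gives

$$I/(2t)\preceq\Sigma_t\preceq KN^2I. \tag{21}$$

Thus $v-B\hat\theta$ is centered, and its second moment is polynomial in $N$ and $t$. Consequently $\hat s_t-f_t(\hat\theta)$ is centered, with second moment at most $\varepsilon^2/100$.

Finally, $\Pi_t\succeq(P_t^{-1}+R_t^{-1})^{-1}\succeq I/2$, because the middle term is the covariance when $s_{t-1}$ is also known. Part (b) follows from

$$\operatorname{Cov}(X+Y)\preceq(1+\varepsilon/3)\operatorname{Cov}X+(1+3/\varepsilon)\operatorname{Cov}Y,$$

applied to $X=f_t(\hat\theta)-s_t$ and $Y=\hat s_t-f_t(\hat\theta)$. *qed.*

**Proof of Corollary.** Assume $A\ne0$. Let $\psi(t)=\operatorname{tr}(A\Sigma_t)$ and $\Delta=\lceil\Delta_T\rceil$. The function $\psi$ is nonincreasing on $[t_*,T]$. By (21) and telescoping,

$$\sum_{t=t_*+\Delta}^T\ln\frac{\psi(t-\Delta)}{\psi(t)}\le\Delta\ln(2KN^2T).$$

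At most $\tilde O(\Delta/\varepsilon)$ terms exceed $\ln(1+\varepsilon)$. At all other times $t\ge t_*+\Delta$, Theorem 1(a) gives the stated bound.

If all landmarks are seen infinitely often, the route splits into infinitely many stretches that each visit all of them. Each stretch adds at least $I/N^2$ to $B^TB$, so $\Sigma_t\to0$. Since $t'\to\infty$, the map converges in mean square. *qed.*

### B. The memory bounds

**Proof of Theorem 2(a).** Notation in this proof is local, and all implied constants are absolute. Let $k=\lfloor c_1/\varepsilon\rfloor$, where $c_1<1$ is a small constant chosen below. Then $k\le N$, and $k$ is large if $\varepsilon_0$ is small.

*Step 1: visits.* A *visit* $[i,j]$ consists of $\ell$ sightings of the anchor, one of landmark $i$, one of landmark $j$, and $\ell$ more of the anchor. Here $\ell$ is the least integer with $4^{1-\ell}\le\varepsilon$. Our routes are sequences of visits.

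We compare two experiments in which the visits are independent given the map. The *revealed* experiment discloses the true pose at the first and last step of every visit, and we condition on these poses. The *cut* experiment discards the motion information between visits, so it carries no more information than the real one.

The information in one visit is that of a network of unit resistors, with the anchor grounded. Each run of anchor sightings is a ladder. Its resistance $r$ to ground is obtained by applying $r\mapsto(r+1)/(r+2)$ a total of $\ell-1$ times. The starting value is $0$ in the revealed experiment and $1$ in the cut experiment. This map contracts $[0,1]$ by a factor $1/4$, so the two results differ by at most $\varepsilon$.

The information matrix of a visit for $(\theta_i,\theta_j)$ has the form $\begin{pmatrix}a&-b\\-b&a\end{pmatrix}$. Applying equal and then opposite potentials to the two landmarks gives

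$$a-b=\frac1{2+r}\in\Big[\frac13,\frac12\Big],\qquad a+b=\frac{3+2r}{4+3r}\in\Big[\frac57,\frac34\Big].$$

Thus $a>1/2$ and $b>1/10$. Both expressions have logarithmic derivative at most $1/2$ in absolute value. The revealed information is therefore at most $1+\varepsilon$ times the cut information. A visit $[i,0]$ gives information $a$ about $\theta_i$. From here on, $a$ and $b$ refer to the revealed experiment.

*Step 2: routes.* Let $\mathcal G$ be a maximal family of graphs on $k$ vertices, any two of which differ in at least a quarter of the $\binom k2$ pairs. By Hoeffding's inequality and maximality, $\ln|\mathcal G|\ge\binom k2/8$.

Form $n=\lfloor N/k\rfloor$ groups of $k$ landmarks. Give each group $g$ an independent uniform graph $G_g\in\mathcal G$. The first half of the route runs through all pairs $i<j$ within each group. It makes the visits $[i,j],[0,0]$ if $ij$ is an edge, and $[i,0],[j,0]$ otherwise. The second half does the same for empty graphs. The total length is $T=O(Nk\ell)$, and does not depend on the graphs.

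Consider one group in the revealed experiment, with graph $G$ and adjacency matrix $A_G$. Put $\gamma=a(k-1)$. After the first half, the posterior precision is

$$J_G=(\gamma+1/N)I-bA_G.$$

Its eigenvalues lie in $[(k-1)/3,k]$. Let $\bar\theta$ be the posterior mean at that time. The second half has a sufficient statistic $y\sim\mathcal N(\theta,I/\gamma)$. Given $G$, the innovation $D=y-\bar\theta$ is independent of the first half, with law

$$\mathcal P_G=\mathcal N(0,\,J_G^{-1}+I/\gamma).$$

The final posterior has covariance $V_G=(J_G+\gamma I)^{-1}$ and mean $\bar\theta+M_GD$, where $M_G=\gamma V_G$.

The prior contributes $I/N\preceq\varepsilon I$ to $V_G^{-1}$, while the data contribute at least $I$. With Step 1, this gives

$$\operatorname{tr}\Sigma_T\le(1+\varepsilon)^2\sum_g\operatorname{tr}V_{G_g}.$$

Each trace on the right is $O(1)$. The mean squared error of any estimator is the posterior variance plus its mean squared distance from the posterior mean. Whenever (13) holds, we therefore have

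$$\sum_gE\,|\hat\theta_g-\bar\theta_g-M_{G_g}D_g|^2=O(\varepsilon n). \tag{22}$$

By averaging, fix the random string so that (13) holds for at least $3/4$ of the tuples $(G_g)$.

*Step 3: innovations reveal little about the graph.* Let $G\ne G'$ belong to $\mathcal G$. Then $\|A_G-A_{G'}\|_F=\Theta(k)$, and so $\|J_G^{-1}-J_{G'}^{-1}\|_F=O(1/k)$.

The covariances of $\mathcal P_G$ and $\mathcal P_{G'}$ have eigenvalues $\Theta(1/k)$. The formula for the divergence between Gaussians then gives $\mathrm{KL}(\mathcal P_G\,\|\,\mathcal P_{G'})=O(1)$. The same bound holds for the laws $\mathcal N(0,NI-J_G^{-1})$ of $\bar\theta$. Two consequences are

$$I(G;\bar\theta,D)=O(1),\qquad\int\min(d\mathcal P_G,d\mathcal P_{G'})\ge c_0>0. \tag{23}$$

The second uses the inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ [23].

*Step 4: one update rule cannot suit two graphs.* We claim that there is a constant $c_2>0$ such that, for any function $f$, at most one $G\in\mathcal G$ satisfies

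$$E_{D\sim\mathcal P_G}|f(D)-M_GD|^2\le c_2/k. \tag{24}$$

Suppose both $G$ and $G'$ do, and let $M=M_G-M_{G'}=\gamma bV_G(A_G-A_{G'})V_{G'}$. Then $\|M\|_F=\Theta(1)$. Hence $\sigma^2:=E_{\mathcal P_G}|MD|^2=\Theta(1/k)$.

By Markov's inequality, $|f(D)-M_GD|^2$ exceeds $4c_2/(c_0k)$ with $\mathcal P_G$-probability at most $c_0/4$. The same holds for $G'$. By (23), both quantities are below this threshold on a set of $\mathcal P_G$-probability at least $c_0/2$. On that set,

$$|MD|^2\le16c_2/(c_0k).$$

On the other hand, $MD$ is a centered Gaussian vector, so $Ee^{-s|MD|^2}\le(1+2s\sigma^2)^{-1/2}$ for $s>0$. Taking $s=1/(2x\sigma^2)$ gives

$$\mathcal P_G(|MD|^2\le x\sigma^2)\le\sqrt{ex}\qquad\text{for all }x>0.$$

For small $c_2$ these two bounds contradict each other. This proves the claim.

*Step 5: the memory identifies the graphs.* Let $X$ be the memory at the end of the first half. Let $\Xi$ collect the revealed poses, the residuals of the second half about its statistics $y_g$, and all noise after time $T$. In a Gaussian linear model, these are independent of the sufficient statistics, and their law does not depend on the graphs. So $\Xi$ is independent of the triples $(G_g,\bar\theta_g,D_g)$, which are also independent of each other.

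Put $Y=(\Xi,(\bar\theta_g,D_g)_g)$. All input after the first half is a function of $Y$, so the output is a function of $(X,Y)$. Given $Y$, the graphs are independent. Therefore

$$\sum_gI(G_g;X\mid Y)\le I\big((G_g)_g;X\mid Y\big)\le S.$$

Let $U_g$ be $(X,Y)$ with $D_g$ omitted. With (23), we obtain

$$\frac1n\sum_gI(G_g;U_g)\le O(1)+S/n. \tag{25}$$

Given $U_g$ and all the graphs, $D_g$ still has law $\mathcal P_{G_g}$, because it is independent of the first half, of $\Xi$ and of the other innovations jointly. For fixed $U_g$, the output $\hat\theta_g-\bar\theta_g$ is a function $f(D_g)$.

Choose $g$ uniformly. By (22) and Markov's inequality, this $f$ satisfies (24) for $G=G_g$ with probability at least $3/4-O(\varepsilon k/c_2)$. We choose $c_1$ so that this is at least $1/2$. By Step 4, $G_g$ can then be recovered from $U_g$ with probability at least $1/2$, on average over $g$.

Fano's inequality and (25) give

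$$O(1)+S/n\ge\tfrac12\ln|\mathcal G|-\ln2\ge\frac{k(k-1)}{32}-\ln2.$$

For large $k$, this yields $S=\Omega(nk^2)=\Omega(N/\varepsilon)$. *qed.*

**Proof of Theorem 2(b).** Run the delayed filter with $\delta=1/4$, and wait until $t'\ge T$. Computation is free in this model, so each batch can be processed at once, and the map can be computed when it is requested. Only the current batch, the preceding block and the summaries must be carried between steps. These hold $\tilde O(N/\varepsilon)$ numbers. It remains to show that $O(\log N)$ bits per number suffice.

The weights are integers, and they are polynomially bounded by (16). Let $c'$ be a large constant. Clip each measurement to $[-N^{c'},N^{c'}]$ and round it to a multiple of $N^{-c'}$. After each batch, round the entries of $g$ and $h$ to the same grid, adjusting one entry per connected component so that each component still sums to zero. By (15) and (16) with $\theta=0$, and the perturbation bounds below, these entries are polynomially bounded.

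By Gaussian tail bounds, clipping and rounding the measurements add to $\xi$ a vector whose mean square is an arbitrarily small inverse power of $N$, for large $c'$. By (4), (20) and (21), the same is true of the resulting change in the output.

Measure a perturbation $e$ of $g$ or $h$ by the dual norm $\sup_xx^Te/\|x\|_{\mathcal I}$. For a rounding error this is at most $(N+1)|e|$, and it does not increase when $\mathcal I$ grows. By (9), (10) and (19), a compression multiplies the larger of the two perturbations by at most $1+3\beta$. The product of these factors over all levels is bounded, and the final solve amplifies a perturbation by at most a polynomial in $N$. There are polynomially many roundings, so their total effect is again an arbitrarily small inverse power of $N$.

Without rounding, the proof of Theorem 1 gives mean squared error at most $(1+\varepsilon/3)\operatorname{tr}\Sigma_T$. If any unknown landmark has been seen, then $\varepsilon\ge1/N$ and $\operatorname{tr}\Sigma_T\ge1/(2T)$ show that (13) holds for large $c'$. Otherwise (13) is trivial. *qed.*
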